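# Half a Bit per Layer: The Gaussian Wiretap Channel with a Helper under Strength-Only Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal-scale alignment for the Gaussian wiretap channel with a helper needs only the strengths of the links to the legitimate receiver. Fritschek and Wunder suggested that a refinement could reach their upper bound within a constant gap for all parameters. We determine how close strength-only codes can come. As in their model, both signals reach the eavesdropper with the same fixed gain. The legitimate gains may vary arbitrarily in time within one bit-level and are known only to the receiver. Public randomness is allowed. Let $\Delta$ be the difference of the two legitimate link strengths, and let $d$ be the number of layers of $\Delta$ bit-levels common to all links. We show that the secrecy capacity lies $(\frac12+o(1))d$ bits below an explicit piecewise linear bound as $d,\Delta\to\infty$. The gap is bounded exactly when $d$ is bounded. The converse covers arbitrary stochastic encoders. If the helper is weaker than the user by at least three bit-levels, uncertainty between two constant gain pairs already forces a loss of order $d$.

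## I. Introduction

In a wiretap channel with a helper, an independent transmitter jams the eavesdropper while trying to spare the legitimate receiver. Structured jamming gives $\frac12$ secure degree of freedom for almost all channel gains [3]. Signal-scale alignment avoids exceptional gains by separating message and jamming through their received powers. It divides the signals into layers whose width is the strength difference $\Delta$ of the two links. Each layer costs a bounded number of bits, but the number of layers grows as the strengths approach each other. We ask whether this accumulated cost is necessary.

**Previous work and Contributions:** Fritschek and Wunder [1] derived a layered scheme from the linear deterministic model. It falls short of their upper bound in two ways. Its leading term oscillates with the strength exponent $\beta_1$ of the helper, and it loses a further $\lfloor 1/(1-\beta_1)\rfloor$ bits. Their later version [2] treats real channels and charges half a bit on every second layer. Chen and Geng [4] gave upper bounds for general strengths and found the secure generalized degrees of freedom of a differently symmetric model, for almost all gains. None of these upper bounds contains a loss per layer.

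With the bound $r^*$ and the layer number $d$ of Section II, we prove that the secrecy capacity of strength-only codes is

$$C_{\rm str}=r^*-\frac d2+O\Big(\log(2+d)+\frac{\log(\Delta+2)}{\Delta+1}\,d\Big).\tag{1}$$

- Theorem 1 removes the oscillation, with one code for all gains of the given strengths.
- Theorem 2, the main result, shows that no strength-only code avoids the term $d/2$. The same loss occurs at certain constant, fully known gains if the receiver can decode the user's codeword.
- Theorem 3 treats arbitrary codes for two constant gain pairs and a weaker helper.

That rational gains force a loss through sumset inequalities is an idea of Etkin and Ordentlich [5]. Our treatment of stochastic encoders starts from the aligned image argument of Davoodi and Jafar [6]. Its usual error of order $\log\log\mathrm{SNR}$ would hide the term $d/2$ at fixed strength exponents. We reduce this error to $O(\log(2+d))$ for codes of nearly optimal rate.

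**Notation:** Logarithms are binary. We write $[\cdot]$ for coordinatewise rounding to $\mathbb Z[i]$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute. The block length $n$ is taken sufficiently large for the given strengths.

## II. System Model

The user sends $X_1\in\mathbb C^n$ and the helper sends $X_2\in\mathbb C^n$, with $E\|X_i\|^2\le n$. At time $t$, the legitimate receiver and the eavesdropper observe

$$Y_{1t}=a_tX_{1t}+b_tX_{2t}+Z_{1t},\qquad Y_{2t}=h(X_{1t}+X_{2t})+Z_{2t},$$

with independent $\mathcal{CN}(0,1)$ noise. The strengths are integers $n_{11},n_{21},n_2\ge0$. Gains are *admissible* if

$$|a_t|^22^{-n_{11}},\quad |b_t|^22^{-n_{21}},\quad |h|^22^{-n_2}\ \in[\tfrac12,1].$$

The gain $h$ is fixed, and the legitimate receiver knows $(a_t,b_t)$.

All parties, including the eavesdropper, may share a random variable $\Omega$ independent of the gains and of the uniform message $W\in[1:2^{nR}]$. Both transmitters may randomize privately. Given $\Omega$, the input $X_2$ is independent of $(W,X_1)$. A rate is achievable if the error probability tends to zero and $I(W;Y_2|\Omega)=o(n)$. Power and error probability are averaged over $\Omega$.

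We consider two properties of a code sequence.

- It is *strength-only* if the encoders do not depend on $(a_t,b_t)$ and the error probability vanishes uniformly over admissible gain sequences. The supremum of the resulting rates is $C_{\rm str}$.
- It is *decodable* if, given $\Omega$, the input $X_1$ takes at most exponentially many values and the legitimate receiver recovers it with vanishing error probability. This includes deterministic encoders, which the converse in [1] assumes, and ordinary wiretap binning.

Define

$$\Delta=|n_{11}-n_{21}|,\quad n_c=\min\{n_{11},n_{21},n_2\},\quad n_p=n_{11}-n_c,\quad n_M=\max\{n_{11},n_{21}\},$$

and put $r^*=n_p+m$, where

$$m=\begin{cases}\min\{n_c/2,\ (n_c-\Delta)^+\}& n_{21}\le n_{11},\\ \min\{n_c,\ (n_c+\Delta)/2\}& n_{21}>n_{11}.\end{cases}$$

For $n_2=n_{11}$, the value $r^*$ is the upper bound of [1, Thm. 2]. Finally, let

$$d=\frac{n_c}{\max\{\Delta,1\}},\qquad \varepsilon=\frac{\log(\Delta+2)}{\Delta+1},\qquad \Lambda=\Delta+2\log(\Delta+2)+11.$$

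Then $n_c/\Lambda=d-O(\varepsilon d)$ and $d/16\le n_c/\Lambda\le d$.

## III. The Integer Model

The loss in (1) comes from carries, which the linear deterministic model discards. We therefore use integer vectors with ordinary addition as the intermediate model.

### A. Constellations

Suppose that $\Delta$ and $m$ exceed a sufficiently large absolute constant. Set

$$\ell=\frac\Delta2-\log\Delta,\quad k=\Big\lceil\frac m\ell\Big\rceil+3,\quad N=kn,\quad \rho=\frac{2^{m/k}}{\sqrt{2\pi e}},\quad Q=\frac{2^{\Delta/2}}6,\quad \kappa=1+\frac k\Delta,$$

$$\mathcal T=\{v\in\mathbb Z^N:\ \|v\|\le(\rho+1)\sqrt N,\ \|v\|_\infty\le Q\}.$$

**Lemma 1.** *Let $v,v'$ be independent and uniform on $\mathcal T$, and let $D=\|v-v'\|^2/(N\rho^2)$. Then $D\le16$, and:*

1. *$|\mathcal T|\ge2^{n(m-O(\kappa))}$.*
2. *$E\big(\max\{1,2^mD\}^{-n}\big)\le2^{-n(m-O(\kappa))}$.*
3. *Except with exponentially small probability, $v+v'$ lies in a fixed set $\mathcal S$ with $|\mathcal S|\le2^{n(m+k/2+O(\kappa))}$.*

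*Proof.* We have $\min\{m,\ell\}/5\le m/k\le\ell$. Hence $\rho\ge2$, $D\le16$ and $Q\ge\frac23\Delta\rho$. Either $k=4$, or $m>\ell$ and $\rho\ge\Delta$. In both cases $k/\rho=O(\kappa)$.

Condition an $\mathcal N(0,\rho^2)$ variable to have modulus at most $\Delta\rho/2\le Q-\frac12$. It then has second moment at most $\rho^2$ and differential entropy at least $m/k-O(1/\Delta)$. By the asymptotic equipartition property, the real vectors with norm at most $(\rho+\frac12)\sqrt N$ and entries bounded by $Q-\frac12$ fill a volume of at least $2^{n(m-O(\kappa))}$. They round into $\mathcal T$, which proves 1).

Comparison of volumes shows that a ball of radius $z\sqrt N$ contains at most

$$2^{nm}\big((z+\tfrac12)/\rho\big)^N\tag{2}$$

integer points. We claim that

$$P(D\le\tau)\le2^{O(n\kappa)}\tau^n\qquad\text{for }\tau\ge2^{-m}.$$

This is trivial for $\tau\ge\frac16$. For $\rho^{-4}\le\tau<\frac16$, the count (2) with $z=\rho\sqrt\tau$ is at most $2^{nm}(\frac32\tau^{1/4})^N\le2^{nm}(6\tau)^n$, because $k\ge4$. For $\tau<\rho^{-4}$, we count integer vectors of squared norm at most $N/\rho^2$. There are at most

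$$2^{N/\rho}\Big(\sum_{z\in\mathbb Z}2^{-\rho z^2}\Big)^N=2^{O(n\kappa)}$$

of them. Dividing either count by $|\mathcal T|$ proves the claim. Summing over dyadic ranges of $D$ gives 2).

The law of $v'$ is invariant under coordinatewise sign changes. Hoeffding's inequality therefore gives $P(\langle v,v'\rangle>N)\le\exp(-N/(2Q^4))$. Outside this event, $\|v+v'\|\le\sqrt{2N}(\rho+2)$, and (2) gives 3). ∎

### B. Entropy of Sums

For random variables of finite entropy in a torsion-free abelian group, put

$$\Phi(U;V)=H(U+V)-H(V)=I(U;U+V),\qquad \delta(U,V)=\tfrac12\big(\Phi(U;V)+\Phi(V;U)\big),$$

always computed with independent copies. For independent summands,

$$\Phi(U;V+T)\le\Phi(U;V),\tag{3a}$$
$$\Phi(U+T;V)\le\Phi(U;V)+\Phi(T;V),\tag{3b}$$
$$\Phi(U;V)\le\Phi(U;T)+\Phi(T;V).\tag{3c}$$

The first inequality is data processing. The other two follow from it and from $\Phi(U;V)\le\Phi(U+T;V)=\Phi(U;T+V)+\Phi(T;V)$.

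Bounds that are logarithmic in a dilation factor go back to Bukh [7] for sets and to Wu, Shamai and Verdú [8] for entropy. We need the leading constant, so we include a proof. It uses the fibring inequality of [9, Prop. 1.4] and a doubling argument in the spirit of [10].

**Lemma 2.** *For every integer $j\ge0$,*

$$\Phi(2^jV;U)\le\big(2j+2\log(j+2)+8\big)\,\delta(U,V).$$

*Proof.* Write $\delta=\delta(U,V)$. First suppose that $U$ is symmetric, meaning that $-U$ is distributed as a translate of $U$. For independent $T$,

$$\begin{aligned}\Phi(2V;T)&\le I(V;\,V+U+T,\,V-U)\\&\le H(V+U+T)+H(V-U)-H(U)-H(T)\\&\le\Phi(V;T)+2\delta.\end{aligned}$$

The last step uses (3a) and $H(V-U)=H(V+U)$. Dilating both variables preserves $\delta$, so iteration gives

$$\Phi(2^jV;T)\le\Phi(V;T)+2j\,\delta(U,V).\tag{4}$$

For general $U$, let $U_i$ be a sum of $2^i$ independent copies of $U$, and let $U_i'$ be an independent copy of $U_i$. Let $U_i^*$ be $U_i$ conditioned on the value of $U_i+U_i'$. Every such conditional law is symmetric. Define $V_i,V_i',V_i^*$ in the same way. Put $\delta_i=\delta(U_i,V_i)$ and $\delta_i^*=E\,\delta(U_i^*,V_i^*)$, averaged over the conditioning values. The chain rule gives

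$$\begin{aligned}2H(U_i+V_i)&\ge H(U_{i+1}+V_{i+1})+H(U_i+V_i\mid U_i+U_i',V_i+V_i'),\\ 2H(U_i)&=H(U_{i+1})+H(U_i\mid U_i+U_i'),\end{aligned}$$

and the same identity holds for $V_i$. Thus $2\delta_i\ge\delta_{i+1}+\delta_i^*$, and hence $\sum_i2^{-i-1}\delta_i^*\le\delta$.

By (3c) and (4),

$$\Phi(2^jV;U)\le E\,\Phi(V;V_i^*)+E\,\Phi(V_i^*;U)+2j\delta_i^*.$$

Conditioning reduces entropy, and $\Phi(V;V)\le2\delta$ by (3c). Therefore (3a) and (3b) give

$$E\,\Phi(V;V_i^*)\le\Phi(V;V_i)+\Phi(V_i';V_i)\le2(1+2^i)\delta,\qquad E\,\Phi(V_i^*;U)\le\Phi(V_i;U)\le2^{i+1}\delta.$$

Multiply by $2^{-i-1}$ and sum over $0\le i<L=\lceil\log(j+2)\rceil$. This yields

$$(1-2^{-L})\,\Phi(2^jV;U)\le(2j+2L+2)\delta.$$

Since $2^L-1\ge j+1\ge L$, we obtain $\Phi(2^jV;U)\le(2j+2L+6)\delta$. ∎

The next two lemmas control descriptions whose precision is random.

**Lemma 3.** *Let $V\in\mathbb Z[i]^n$, and let $\sigma_t\ge0$ be integer random variables. If $\sum_tE\big(|V_t-f_t(T)|^22^{-\sigma_t}\big)=O(n)$ for some function $f$, then*

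$$H(V|T)\le\sum_t\big(E\sigma_t+H(\sigma_t)\big)+O(n).$$

*Proof.* Describe $\sigma_t$ and then $V_t-[f_t(T)]$. If the latter has second moment $P$ given $\sigma_t=l$, its conditional entropy is at most $\log(\pi e(P+1))\le l+\log(\pi e(2^{-l}P+1))$. Apply Jensen's inequality over $l$ and $t$. ∎

**Lemma 4.** *If $\sigma,\sigma'$ are i.i.d. nonnegative integer random variables, then*

$$H(\sigma)\le\log(1+E\min\{\sigma,\sigma'\})+O(1).$$

*Proof.* Put $\gamma=1+E\min\{\sigma,\sigma'\}$. Markov's inequality gives $P(\sigma>\gamma z)^2\le1/z$ for $z>0$. Hence $E\log(1+\sigma/\gamma)=O(1)$. Comparison with the distribution $\gamma/((\gamma+l)(\gamma+l+1))$, $l\ge0$, gives $H(\sigma)\le\log\gamma+1+2E\log(1+\sigma/\gamma)$. ∎

## IV. The Gaussian Wiretap Channel with a Helper

### A. Achievable Scheme

Both transmitters map integer vectors to the channel through the same random matrix. As in lattice jamming [11], the eavesdropper sees only the sum of these vectors.

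**Theorem 1.** *For all strengths, codes that are both strength-only and decodable achieve a rate*

$$R\ge r^*-\frac d2-O(1+\varepsilon d),$$

*with $I(W;Y_2|\Omega)\to0$.*

*Proof.* Let $r=m-C\kappa$ and $r_p=(n_p-C)^+$ for a large constant $C$. Assume for now that Section III-A applies and that $r>0$. The variable $\Omega$ consists of the following independent objects:

- two uniformly random injective codebooks in $\mathcal T$, each of size $2^{nr}$;
- a private codebook of size $2^{nr_p}$ with i.i.d. $\mathcal{CN}(0,2^{-n_c}/8)$ entries, replaced by $\{0\}$ if $n_p=0$;
- an $n\times N$ matrix $G$ with i.i.d. $\mathcal{CN}\big(0,1/(8N(\rho+1)^2)\big)$ entries;
- a uniformly random surjective binary linear map from $n(r+r_p)$ bits to $nR$ bits.

The user picks a uniform preimage $\iota$ of $W$ under the linear map. Then $\iota$ is uniform and independent of $\Omega$. It selects a word $v$ from the first codebook and a private word $X_p$. The helper picks a uniform word $w$ from the second codebook. They send

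$$X_1=Gv+X_p,\qquad X_2=Gw+Z_0,$$

where $Z_0$ is private i.i.d. $\mathcal{CN}(0,2^{-n_{21}}/8)$ noise. Each input has average power at most $\frac14$.

*1) Decoding procedure.* Fix any admissible gain sequence. The receiver first decodes $(v,w)$ by maximum likelihood, treating the other terms as Gaussian noise. Their variance is at most $2^{n_p+1}$.

Consider a competing pair with differences $\bar v,\bar w$. Their entries are integers of modulus at most $2Q$. If the entry on the stronger link is nonzero, its received amplitude is at least twice that of the entry on the weaker link. Hence

$$\|a_t\bar v+b_t\bar w\|^2\ge\tfrac15\big(|a_t|^2\|\bar v\|^2+|b_t|^2\|\bar w\|^2\big).$$

Put $D_1=\|\bar v\|^2/(N\rho^2)$ and $D_2=\|\bar w\|^2/(N\rho^2)$. Averaging the Bhattacharyya bound over the rows of $G$ bounds the pairwise error probability by

$$C^n\big(1+2^{n_c}D_1+2^{n_{21}-n_p}D_2\big)^{-n}.$$

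By the definition of $m$, both $n_c$ and $n_{21}-n_p$ are at least $m$, and one of them is at least $2m$. Since $D_i\le16$, the bracket is at least

$$\tfrac1{16}\max\{1,2^mD_1\}\max\{1,2^mD_2\}.$$

To check this, distinguish whether the $D_i$ with the larger coefficient exceeds $2^{-m}$.

Sampling without replacement at most doubles the expectation in part 2) of Lemma 1. The union bound over pairs with one or two wrong words therefore tends to zero, provided the constant in $r$ is large enough.

After subtracting $v$ and $w$, the receiver decodes $X_p$ if $r_p>0$. Its signal-to-noise ratio is at least $c2^{n_p}$ at every time, so the same bound permits rate $r_p$. All estimates are uniform in the gains.

*2) Achievable rate.* Give the eavesdropper $v+w$ and $Y'=X_p+Z_0+Z_2/h$. Together with $G$, these determine $Y_2$. Let $\mathcal E$ be the event that $v+w\in\mathcal S$ and $\|X_p\|^2\le n2^{-n_c}$. Its complement has exponentially small probability.

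Let $\omega$ be the noise variance in $Y'$. If $n_p>0$, then $n_c=\min\{n_{21},n_2\}$ and $\omega\ge2^{-n_c}/8$. If $n_p=0$, then $X_p=0$. In both cases $\|X_p\|^2\le8n\omega$ on $\mathcal E$. The conditional density of $Y'$ is then at most $(2e^8)^n$ times the $\mathcal{CN}(0,2\omega I)$ density.

Given the codebooks, each value of $(\iota,v+w)$ has probability at most $2^{-n(2r+r_p)}$. The probability that $\mathcal E$ holds and the eavesdropper guesses $\iota$ is thus at most

$$2^{-L}:=|\mathcal S|\,2^{-n(2r+r_p)}(2e^8)^n,\qquad L\ge n\big(r^*-k/2-O(\kappa)\big).$$

By the leftover hash lemma [12], $W$ is within total variation $2P(\mathcal E^c)+2^{(nR-L)/2}$ of being independent of $(Y_2,\Omega)$. For $R=L/n-1$ this is exponentially small, so the leakage tends to zero. If this rate is not positive, use rate zero. Finally,

$$k\le\frac{n_c+\Delta}{\Delta-2\log\Delta}+4=d+O(1+\varepsilon d),\qquad \kappa=O(1+\varepsilon d).$$

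In the excluded cases, $\Delta=O(1)$, $m=O(1)$ or $r\le0$. Each gives $m=O(1+\varepsilon d)$. The same argument with $v=w=0$ achieves $n_p-O(1)$, which suffices. ∎

For finitely many prescribed gain pairs, Markov's inequality allows $\Omega$ to be fixed.

### B. Converse

Call constant, positive, admissible gains $(a,b)$ *resonant* if the stronger link has $2^{\lfloor\Delta/2\rfloor}$ times the gain of the weaker link. Such gains exist for all strengths.

**Theorem 2.** *Suppose that $R$ is achievable either (i) by strength-only codes, or (ii) by decodable codes for one known resonant gain pair. Then*

$$R\le r^*-\frac{n_c}{2\Lambda}+\frac12\log(2+d)+O(1).$$

*In case (ii), the logarithmic term can be omitted.*

*Proof.* All entropies are conditioned on $\Omega$, and independent copies are independent given $\Omega$. Lemmas 2 and 4 are applied for each value of $\Omega$ and then averaged. We use Lemma 3 with constant $\sigma_t$ without further mention.

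Put

$$\mu=2^{n_c/2},\quad x=[\mu X_1],\quad u=[\mu X_2],\quad s=x+u,\quad \delta=\delta(x,u),\quad g=\tfrac12(n_M+n_p)-R.$$

None of these depends on the legitimate gains.

*1) Basic bounds.* This step follows [2]–[4]. Let $\theta$ specify the legitimate gains, either constant or random and independent of the inputs. Put

$$y_t=[a_tX_{1t}+b_tX_{2t}],\qquad q=H(y|W,\theta),\qquad \nu=I(X_1;y|W,\theta).$$

Since $Y_1-y$ has bounded power, $I(W,X_1;Y_1|y,\theta)=O(n)$. Fano's inequality gives

$$nR\le H(y|\theta)-q+O(n)\le nn_M-q+O(n).\tag{5}$$

From $(y,X_1,\theta)$ one can estimate $u$ with bounded error. Hence

$$q=\nu+H(y|X_1,W,\theta)\ge\nu+H(u)-O(n).\tag{6}$$

The vector $s-(\mu/h)Y_2$ has bounded power. Secrecy therefore implies

$$H(s)\le H(s|W)+O(n)\le H(x|W)+H(u)+O(n).\tag{7}$$

Revealing $X_2$ and $x$ to the receiver gives $nR\le I(W;x)+nn_p+O(n)$. With (7), this becomes

$$nR\le nn_p+H(x)+H(u)-H(s)+O(n).\tag{8}$$

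Adding (5) and (8), and using (6), shows that $g\ge-O(1)$. Also $R\le n_{11}+1$.

If $n_{21}\le n_{11}$, put $F=\min\{n_c,\Delta\}$ and $x_F=[2^{F/2}X_1]$. Inequalities (6) and (7) also hold at this coarser precision. The output $y$ determines $x_F$ up to an error of bounded power, so $\nu\ge H(x_F|W)-O(n)$. It follows that $q\ge H(x_F)-O(n)$. Since $H(y|\theta)\le H(x_F)+n(n_{11}-F)+O(n)$, inequality (5) gives $R\le n_{11}-F+O(1)$.

Together these bounds show, for every code and every admissible constant gain pair, that

$$R\le r^*+O(1).\tag{9}$$

If $n_c<2\Delta$, then $d<2$ and the theorem follows. From now on $n_c\ge2\Delta$, so that $g=r^*-R$.

*2) Resonant gains.* Let $j=\lfloor\Delta/2\rfloor$. Put $z=2^jx+u$ if $n_{21}\le n_{11}$, and $z=x+2^ju$ otherwise. At resonant gains,

$$H(y)\le H(z)+n(n_M-n_c)+O(n).\tag{10}$$

Lemma 2 and $H(x)-H(u)\le2\delta$ give $H(z)-H(u)\le(\Lambda-1)\delta$. Moreover, $R-(n_M-n_c)\ge\frac12(n_c-\Delta)-g$. By (5) and (6),

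$$\tfrac12(n_c-\Delta)\le g+(\Lambda-1)\delta/n+O(1).\tag{11}$$

Now suppose that some gains for which the code is reliable satisfy

$$H(s|W)\le q+\Gamma+O(n)\tag{12}$$

with $\Gamma\ge0$. The entropy terms in (8) equal $H(s)-2\delta$. Adding (5) and (8), and using (7) and (12), yields

$$2\delta\le2ng+\Gamma+O(n).\tag{13}$$

Substitution in (11) gives

$$g\ge\frac{n_c}{2\Lambda}-\frac{\Gamma}{2n}-O(1).\tag{14}$$

For a decodable code, Fano's inequality gives $\nu\ge H(x|W)-O(n)$. By (6), inequality (12) then holds with $\Gamma=0$. This proves case (ii).

*3) Random gains.* In case (i), the code is also reliable for $a_t=a=2^{n_{11}/2}$ and $b_t=b\theta_t$, where $b=2^{n_{21}/2}$ and the $\theta_t$ are i.i.d. uniform on the annulus $\frac12\le|\theta_t|^2\le1$. From here on, $y$ and $q$ refer to these gains.

Draw $(X_1',X_2')$ as a conditionally independent copy of $(X_1,X_2)$ given $(W,\theta,y)$. Let $V=(x,u,[aX_1],[bX_2])$, and let $V'$ be its counterpart for the copy. Put

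$$\zeta=[aX_1]-[aX_1'],\qquad \eta=[bX_2]-[bX_2'],\qquad \sigma_t=\lceil\log(1+|\eta_t|^2)\rceil,$$

$$S=\sum_tE\sigma_t,\qquad \Gamma=\sum_tH(\sigma_t).$$

Both input pairs produce $y$, so $|\zeta_t+\theta_t\eta_t|\le3\sqrt2$. Given $(V,V')$, the gain $\theta_t$ thus lies in a set of area $O(2^{-\sigma_t})$. Consequently $I(\theta;V,V'|W)\ge S-O(n)$. Each of $(W,V)$ and $(W,V')$ is independent of $\theta$. Therefore

$$J:=I(V;V'|W)=I(V;V'|W,\theta)-I(\theta;V,V'|W)\le q-S+O(n).\tag{15}$$

Here $I(V;V'|W,\theta)\le q$ follows from conditional independence given $y$.

Since $\mu\le\min\{a,b\}$, we have $|s_t-s_t'|^2=O(2^{\sigma_t})$ and $|u_t-u_t'|^2=O(2^{\sigma_t})$. Lemma 3 gives

$$H(s|W)\le J+H(s|V',W)\le J+S+\Gamma+O(n).$$

By (15), this proves (12) for the present $\Gamma$.

*4) Bounding $\Gamma$.* Take two further independent copies of the whole experiment in step 3), marked $(1)$ and $(2)$. Define

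$$M=\sum_tE\min\{\sigma_t^{(1)},\sigma_t^{(2)}\},\qquad w_t=\big[(\mu/a)\,\theta_t\,[bX_{2t}^{(2)}]\big].$$

We show that a large value of $M$ forces a small output entropy. Replacing $X_2$ by $X_2^{(2)}$ does not change the law of $(y,\theta)$. Using (3c) given $\theta$, together with $\Phi(x;u)\le2\delta$, we get

$$H(y|\theta)\le nn_p+H(x+w|\theta)+O(n)\le nn_p+2\delta+H(u^{(1)}+w|\theta)+O(n).$$

Let $T$ consist of both copies of $(W,V')$. The helper's input is independent of the message, so $I(u^{(1)}+w;T|\theta)\le2J$.

From $(T,\theta)$ one can predict $u_t^{(1)}+w_t$ with squared error $O\big(2^{\max\{\sigma_t^{(1)},\sigma_t^{(2)}\}}\big)$. The means of these maxima sum to $2S-M$, and their entropies sum to at most $2\Gamma$. Lemma 3 and (15) now give

$$H(y|\theta)\le nn_p+2\delta+2q+2\Gamma-M+O(n).$$

Applying both inequalities in (5), and then (13), we obtain

$$M\le2ng+2\delta+2\Gamma+O(n)\le4ng+3\Gamma+O(n).$$

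On the other hand, Lemma 4 and concavity give $\Gamma/n\le\log(1+M/n)+O(1)$. The power constraints make $\Gamma$ finite, so these two inequalities imply

$$\Gamma/n\le\log(2+g^+)+O(1).$$

If $g\ge d$, the theorem already holds. Otherwise $\Gamma/n\le\log(2+d)+O(1)$, and (14) completes the proof. ∎

Theorems 1 and 2 prove (1). Case (i) uses gains that vary in time. For a weaker helper, a loss of order $d$ persists without time variation.

**Theorem 3.** *Let $n_{21}\le n_{11}-3$ and $K=2^{\lceil\Delta/2\rceil}$. Fix admissible constant gain pairs $(a_1,b_1)$ and $(a_2,b_2)$ with $a_1/b_1=K$ and $a_2/b_2=1-K$. Every rate achievable with the same encoders for both pairs satisfies*

$$R\le r^*-\frac{n_c}{8\Lambda}+O(1).$$

*Proof.* Such pairs exist because $K$ and $K-1$ lie between $2^{(\Delta-1)/2}$ and $2^{(\Delta+1)/2}$. We keep the preceding notation, with a subscript $i$ for the pair. By (9), we may assume $n_c\ge2\Delta$. Then $R-n_p=n_c/2-g$, and (5), (6) and (8) give

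$$\nu_i+\Phi(u;x)\le2ng+O(n),\quad q_i\le n\Big(\frac{n_c}2+g\Big)+O(n),\quad H(u)\ge n\Big(\frac{n_c}2-g\Big)-O(n).\tag{16}$$

Run both channels with the same $X_1$ and independent helper inputs. Let $\bar u=u^{(1)}+u^{(2)}$. The two gain ratios sum to one, so $\mu(y_1/b_1+y_2/b_2)$ equals $x+\bar u$ up to a bounded error. The outputs are independent given $(X_1,W)$. With (7), this gives

$$\Phi(x;\bar u)\le I(W;s)+I(X_1;y_1,y_2|W)+O(n)\le\nu_1+\nu_2+O(n).$$

Also $\Phi(\bar u;x)\le2\Phi(u;x)$ by (3b). Hence $\delta(x,\bar u)\le2ng+O(n)$.

We next bound $H(\bar u)$ in two ways. By (3a), (7) and (16),

$$H(\bar u)\le H(s)+\Phi(u;x)\le H(x|W)+H(u)+2ng+O(n).$$

For $\tilde x=[K\mu X_1]$, inequality (3b) applied given $W$ yields

$$H(\bar u)\le2H(\tilde x+u|W)-H(\tilde x|W)\le2q_1-H(x|W)+O(n).$$

Adding these bounds and using (16) gives $H(\bar u)-H(u)\le n(n_c/4+\frac52g)+O(n)$.

Finally, (10) holds for the first channel with $z=Kx+u$. By (5), (6) and Lemma 2,

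$$\begin{aligned}n\Big(\frac{n_c}2-g\Big)&\le\Phi(Kx;\bar u)+H(\bar u)-H(u)+O(n)\\&\le(\Lambda-2)\big(2ng+O(n)\big)+n\Big(\frac{n_c}4+\frac52g\Big)+O(n).\end{aligned}$$

Rearranging gives $g\ge n_c/(8\Lambda)-O(1)$. ∎

## V. Conclusions

In the parametrization of [1], let $n_{11}\to\infty$ with $n_{21}/n_{11}\to\beta_1\ne1$ and $n_2/n_{11}\to\beta_2$. Then $d\to\min\{1,\beta_1,\beta_2\}/|1-\beta_1|$, and eventually

$$\frac d2-\frac12\log(2+d)-C\ \le\ r^*-C_{\rm str}\ \le\ \frac d2+C.$$

The oscillation in the layered scheme is therefore removable. For example, at $\beta_1=\frac34$ and $\beta_2=1$, the normalized rate rises from $\frac12$ in [1] to the optimal value $\frac58$. The loss per layer is unavoidable for strength-only codes, and its leading coefficient is $\frac12$. Since $d$ diverges as $\beta_1\to1$ with $\beta_2>0$, no such code comes within one constant of the upper bound over the whole parameter range.

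We do not claim that this loss is necessary when the transmitters know the exact gains and may use codes that are not decodable. In that setting, Theorem 1 and (9) place the secrecy capacity between $r^*-d/2-O(1+\varepsilon d)$ and $r^*+O(1)$. The exact coefficient for unknown constant gains also remains open. For a weaker helper, Theorems 1 and 3 place it between $\frac18$ and $\frac12$ as $d,\Delta\to\infty$.
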